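# The Worst-Case Proportion of False Edges in Chow–Liu Trees under Total Positivity and Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many edges of the maximum weight spanning forest of a correlation matrix (the Chow–Liu tree) can be absent from the underlying graphical model. For Gaussian distributions that are multivariate totally positive of order two (MTP₂), Wang and Uhler showed that there are no such false edges if the inverse correlation matrix is strictly diagonally dominant by a factor $\gamma=1+\sqrt2$. We determine the worst case in dimension $p$ for every $\gamma>0$, up to an additive constant depending on $\gamma$. It is $p$ for $\gamma<1$ and zero for $\gamma\ge2$. In between it is $p/k$, where

$$k=2+\left\lfloor\frac{(\gamma-1)(1+2\gamma-\gamma^2)}{\gamma^2(2-\gamma)}\right\rfloor .$$

The proportion of false edges thus descends an infinite staircase $1,\frac12,\frac13,\dots$, dropping to $\frac13$ at the golden ratio. Given $\gamma$, the forest can be pruned so that no false edge remains. No rule that uses only the ordering of the correlations can certify more edges in the worst case over connected graphs, again up to an additive constant. We also find the exact staircase for zero-field ferromagnetic Ising models. Finally, for all MTP₂ distributions with positive density and finite conditional second moments, we show that a Dobrushin-type coefficient below $\frac12$ rules out false edges, and that this constant is sharp.

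## 1 Introduction

The maximum weight spanning forest (MWSF) of the pairwise dependences is one of the oldest estimators of a graphical model [4]. It is fast, needs no tuning parameter, and uses only the ordering of the pairs. Its behavior is well understood when the true graph is a tree [3, 14], and it has also been studied for prediction when the distribution is close to a tree model [2]. When the graph has many cycles, the most one can ask of a forest is that its edges be true edges. This can fail, because parallel paths may make a non-adjacent pair strongly correlated, as in Meinshausen's diamond example [11]. Weak interactions of equal strength can be recovered by thresholding correlations [1], but that argument does not cover edges whose strengths differ by orders of magnitude.

More is known for Gaussian distributions that are *multivariate totally positive of order two* (MTP₂). Lauritzen, Uhler and Zwiernik [9] used the MWSF to bound the maximum likelihood graph, and gave a sufficient condition for that graph to contain it. Wang and Uhler [16, Theorem 4.4] proved that the MWSF has no false edges if the precision matrix is $\gamma$-strictly diagonally dominant with $\gamma=1+\sqrt2$. Their theorem places no restriction on the graph or on the ratios of the edge strengths. They derived it from the monotonicity of a penalized likelihood path, and asked whether diagonal dominance can be relaxed. We are not aware of an earlier bound on the number of false edges for smaller $\gamma$.

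We determine how the guarantee for the MWSF degrades as dominance is relaxed. Our contributions are the following.

- For standardized Gaussian MTP₂ distributions and for zero-field ferromagnetic Ising models, we compute the worst-case number of false edges at every level of dominance, up to an additive constant. The limiting proportion is a staircase with infinitely many explicit steps.

- For the same models, we show that false edges arise only when Kruskal's algorithm merges two large clusters. Discarding these merges removes all false edges. This remains true for sample correlations, away from the jumps of the staircase and under a minimum signal condition.

- We prove a matching lower bound for all estimators that see only the ordering of the correlations and never report a false edge.

- We compute the worst-case proportion for Gaussians with arbitrary signs, and for nonparametric MTP₂ distributions under a Dobrushin-type condition. In both cases it takes only the values $1$, $\frac12$ and $0$. The second result rests on a sharp covariance inequality, which also gives a guarantee for the population version of ARACNE [10] in our two model classes.

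## 2 Problem setup and notation

Let $X=(X_1,\dots,X_p)$ have a strictly positive density $f$ with respect to a product measure on a product of subsets of $\mathbb R$. The distribution is MTP₂ if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. Its graph has edge set $E$, where $uv\notin E$ if and only if $X_u$ and $X_v$ are independent given the other variables. A pair outside $E$ is called *false*. Unless stated otherwise, all variances equal one. We write $R$ for the correlation matrix and set $\rho:=1/\gamma$.

**Definition 2.1.** A symmetric matrix $K$ is *$\gamma$-strictly diagonally dominant* ($\gamma$-SDD) if $K_{uu}>\gamma\sum_{v\ne u}|K_{uv}|$ for all $u$. We consider two classes of distributions.

- $\mathcal G_\gamma$ consists of the Gaussian distributions for which $K=R^{-1}$ is $\gamma$-SDD and has nonpositive off-diagonal entries. The sign condition is equivalent to MTP₂.
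- $\mathcal I_\gamma$ consists of the Ising models $f(x)\propto\exp(\sum_{u<v}J_{uv}x_ux_v)$ on $\{-1,1\}^p$ with $J_{uv}\ge0$ and $\sum_{v\neq u}\tanh J_{uv}<\rho$ for all $u$.

An MWSF of a symmetric matrix $S$ is a maximum weight spanning forest of the graph of its nonzero off-diagonal entries, with weights $|S_{uv}|$. In both classes, mutual information is an increasing function of correlation, so an MWSF of $R$ is a Chow–Liu forest.

Kruskal's algorithm scans the pairs by decreasing weight and accepts those that join two different clusters. Every MWSF is its output under some tie-breaking rule, which we fix.

**Definition 2.2.** The *size* of an accepted edge is the number of vertices in the smaller of the two clusters that it joins. The *pruned forest* $F_k(S)$ consists of the accepted edges of size less than $k$.

Our results are expressed through the functions

$$\Delta(\gamma):=\begin{cases}\Big(1-\dfrac1\gamma\Big)\Big(1+\dfrac1{\gamma(2-\gamma)}\Big)&\text{for }\mathcal G_\gamma,\\[3mm]\Big(1-\dfrac1\gamma\Big)\dfrac1{2-\gamma}&\text{for }\mathcal I_\gamma,\end{cases}
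\qquad
k(\gamma):=\begin{cases}1,&0<\gamma<1,\\2+\lfloor\Delta(\gamma)\rfloor,&1\le\gamma<2,\\\infty,&\gamma\ge2.\end{cases}$$

In both cases $\Delta$ is continuous and increases strictly from $0$ to $\infty$ on $[1,2)$. We call $\gamma$ a *breakpoint* if $\gamma=2$, or if $\gamma\in[1,2)$ and $\Delta(\gamma)$ is an integer. For a nonempty proper subset $A\subset[p]$, let

$$s(A):=\max_{a\in A,\ b\notin A}|R_{ab}|.$$

## 3 False edge guarantees

This section treats the classes $\mathcal G_\gamma$ and $\mathcal I_\gamma$. Section 3.1 gives the main result for population correlations, and Section 3.2 passes to sample correlations.

### 3.1 The worst-case number of false edges

**Theorem 3.1.** *(false edge staircase) Fix $\gamma>0$ and one of the classes $\mathcal G_\gamma$, $\mathcal I_\gamma$. Let $k=k(\gamma)$.*

*(a) For every distribution in the class, $F_k(R)\subseteq E$, and every MWSF of $R$ has at most $p/k$ false edges. In particular, there are none if $\gamma\ge2$.*

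*(b) If $\gamma<2$, there is a constant $C_\gamma$ such that, for all sufficiently large $p$, some distribution in the class has a connected graph and a unique MWSF with at least $p/k-C_\gamma$ false edges.*

Appendix A.1 contains the proof. Table 1 lists the first steps.

| Proportion of false edges | Range of $\gamma$, Gaussian MTP₂ | Range of $\gamma$, Ising |
|---|---|---|
| $1$ | $(0,\,1)$ | $(0,\,1)$ |
| $1/2$ | $[1,\,1.618)$ | $[1,\,1.618)$ |
| $1/3$ | $[1.618,\,1.839)$ | $[1.618,\,1.781)$ |
| $1/4$ | $[1.839,\,1.901)$ | $[1.781,\,1.847)$ |
| $1/5$ | $[1.901,\,1.929)$ | $[1.847,\,1.883)$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $0$ | $[2,\,\infty)$ | $[2,\,\infty)$ |

Table 1: The worst-case proportion as $p\to\infty$, with rounded endpoints. In both classes the step to $1/3$ occurs at $(1+\sqrt5)/2$. As $\gamma\uparrow2$, the proportion is asymptotic to $4(2-\gamma)$ for Gaussians and to $2(2-\gamma)$ for Ising models.

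Part (a) rests on the following lemma. It says that the strongest correlation leaving a small set of vertices always belongs to a true edge.

**Lemma 3.2.** *Fix $\gamma\ge1$ and one of the two classes. There is a constant $c\le1$, with $c<1$ unless $\gamma$ is a breakpoint, such that the following holds for every distribution in the class. If $|A|<k(\gamma)$ and $s(A)>0$, then*

$$R_{ij}<c\,s(A)\qquad\text{for all } i\in A,\ j\notin A\text{ with }ij\notin E.$$

The proof is in Appendix A.2. The size of $A$ matters for the following reason. For a false pair $ij$ to beat all true edges across the cut, $i$ must draw much of its influence from inside $A$. If $A$ is small, this makes $i$ strongly correlated with other members of $A$, and one of them is then more correlated with $j$ than $i$ is.

### 3.2 Robustness with respect to sampling error

Let $\kappa:=\min_A s(A)$. For a connected graph this is the smallest weight in the population MWSF. It can be much larger than the strength of the weakest edge of the graph.

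**Corollary 3.3.** *Consider a distribution in $\mathcal G_\gamma$ or $\mathcal I_\gamma$, where $\gamma>1$ is not a breakpoint. Let $k=k(\gamma)$, and let $c<1$ be as in Lemma 3.2. Suppose that a symmetric matrix $S$ satisfies*

$$\max_{u\ne v}|S_{uv}-R_{uv}|<(1-c)\kappa/2.$$

*Then $F_k(S)\subseteq E$, and $F_k(S)$ has at least $p-1-p/k$ edges.*

We prove this in Appendix A.3. Let $S$ be the sample correlation matrix of $n$ independent observations. By standard concentration bounds [12, Lemma 1], the hypothesis holds with probability at least $1-1/p$ once $n\ge C'_\gamma\kappa^{-2}\log p$. No degree bound is needed. Nor is a gap between competing correlations needed, since the sample forest is allowed to differ from the population forest.

**Remark 3.4.** The lower bound persists with bounded degrees and non-vanishing signals. Fix an example from Theorem 3.1(b) in dimension $p_0$, and take independent copies of it. The degrees and edge strengths do not depend on $p$, and the proportion of false edges is at least $1/k-C_\gamma/p_0$. Each forest edge is the heaviest pair across some cut by a fixed margin. Hence all these false edges also appear in the sample MWSF with high probability when $n/\log p\to\infty$.

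## 4 Comparison of the MWSF to other ordinal estimators

Call an estimator *ordinal* if its output depends on $R$ only through the ordering of the off-diagonal entries, including ties. It may also use $\gamma$ and $p$. On matrices with positive entries, examples include the MWSF, the pruned forest, and the rule that keeps a prescribed number of the largest correlations. The staircase limits all such estimators.

**Theorem 4.1.** *Fix $0<\gamma<2$ and one of the classes $\mathcal G_\gamma$, $\mathcal I_\gamma$. Let $k=k(\gamma)$. For all sufficiently large $p$, the class contains two distributions with connected graphs and identically ordered correlations whose graphs share at most $p-p/k+C_\gamma$ edges. Moreover:*

*(a) an ordinal estimator that never reports a false edge on the class returns at most $p-p/k+C_\gamma$ edges on these distributions;*

*(b) an ordinal estimator that returns at least $p-1$ pairs reports at least $p/(2k)-C_\gamma$ false edges on one of them.*

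The proof is in Appendix B. On every connected graph, $F_k(R)$ has at least $p-1-p/k$ edges and none is false. It is therefore optimal in the sense of (a), up to an additive constant. By (b), no ordinal spanning tree improves the worst-case proportion of false edges of the Chow–Liu tree by more than a factor of two. These bounds do not apply to estimators that use the numerical values of the correlations.

## 5 Extension to general distributions

We now drop the parametric form. Assume that $X$ and all its conditional distributions have finite second moments, and write $m_u(x):=\mathbb E[X_u\mid X_{-u}=x]$. The following is Dobrushin's condition [5], imposed on conditional means.

**Definition 5.1.** A distribution is *$\gamma$-dominant* if there is a nonnegative matrix $Q$, with $Q_{uv}=0$ unless $uv\in E$ and with all row sums less than $1/\gamma$, such that

$$|m_u(x)-m_u(y)|\le\sum_vQ_{uv}|x_v-y_v|\qquad\text{for all }u,x,y.$$

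A Gaussian is $\gamma$-dominant exactly when its precision matrix is $\gamma$-SDD. Ferromagnetic Ising models on $\{-1,1\}^p$ with $\sum_v\tanh J_{uv}<1/\gamma$ are $\gamma$-dominant for arbitrary external fields, since $\tanh(h+J)-\tanh(h-J)\le2\tanh J$. The definition also allows higher-order interactions.

**Theorem 5.2.** *Let $\gamma\ge1$ and $p\ge3$. Let $\Sigma$ be the covariance matrix of a $\gamma$-dominant MTP₂ distribution, with arbitrary variances. Then for every $ij\notin E$,*

$$\Sigma_{ij}\le\frac2\gamma\,\max_{v\ne i,j}\ \min(\Sigma_{iv},\Sigma_{vj}),$$

*with strict inequality if $\Sigma_{ij}>0$. For every $\gamma\ge1$, the constant $2/\gamma$ is best possible.*

The *relative neighborhood graph* [15] of $\Sigma$ consists of the pairs $ij$ with $\Sigma_{ij}>0$ for which no $v\neq i,j$ satisfies $\min(\Sigma_{iv},\Sigma_{vj})>\Sigma_{ij}$. It contains every MWSF, because the strictly lightest edge of a triangle lies in no MWSF. Theorem 5.2 immediately gives the following.

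**Corollary 5.3.** *For a $2$-dominant MTP₂ distribution, the relative neighborhood graph of $\Sigma$ is contained in $E$.*

This strengthens [16, Theorem 4.4] in three ways. Gaussianity is not needed, the constant $1+\sqrt2$ becomes the optimal constant $2$, and the certified graph may contain cycles.

For $\mathcal G_\gamma$ and $\mathcal I_\gamma$, the relative neighborhood graph is the population output of ARACNE with zero tolerance. The guarantee against false positives in [10, Theorem 3] assumes a tree-like ordering of the mutual informations themselves. Corollary 5.3 assumes only a bound on the interaction strengths.

The next result shows that the infinite staircase collapses if either Gaussianity or total positivity is removed from $\mathcal G_\gamma$.

**Theorem 5.4.** *Consider either of the following classes of distributions with unit variances:*

- *all $\gamma$-dominant MTP₂ distributions, with $\gamma^*:=2$;*
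- *all Gaussians with a $\gamma$-SDD precision matrix, with $\gamma^*:=1+\sqrt2$.*

*The largest possible number of false edges in an MWSF of $R$ is $p-O_\gamma(1)$ for $0<\gamma<1$, is $p/2-O_\gamma(1)$ for $1\le\gamma<\gamma^*$, and is zero for $\gamma\ge\gamma^*$.*

Thus Wang and Uhler's constant is exactly the right one for the spanning forest when the signs are unrestricted. Theorems 5.2 and 5.4 are proved in Appendix C.

## 6 Discussion

For Gaussian MTP₂ distributions, the spanning forest guarantee of [16] extends down to $\gamma=2$ and no further. Below that value it degrades through explicit steps until, for $\gamma<1$, almost every edge can be false. No estimator based only on the ordering of the correlations avoids this loss.

Two questions remain open. The first is whether the factor of two in Theorem 4.1(b) can be removed, which would make the Chow–Liu tree asymptotically minimax among ordinal spanning trees. The second is to find the worst-case proportion for Ising models with couplings of both signs.

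## A Theoretical analysis in Section 3

### A.1 Proof of Theorem 3.1

#### A.1.1 Notation

All our examples start from independent blocks: one *hub* and $N$ copies of a *satellite*. All variables are centered with unit variance. A *coupling* is a finite sum $\Phi=\sum_t\phi_t\psi_t$, where each $\phi_t$ is a centered function of a satellite and each $\psi_t$ is a centered function of the hub. Either the state spaces are finite, or the blocks are Gaussian and these functions are linear.

Let $\Phi_\nu$ be the coupling applied to the $\nu$-th satellite. The *coupled model* is obtained by multiplying the joint density by $\exp(\varepsilon\sum_\nu\Phi_\nu)$, normalizing, and rescaling to unit variances. We always choose $\varepsilon>0$ last and sufficiently small. For a satellite vertex $a$ and a hub vertex $b$, put

$$\Psi_a:=\sum_t\mathbb E[X_a\phi_t]\,\psi_t,\qquad W_{ab}:=\mathbb E[\Psi_aX_b],$$

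where expectations are taken at $\varepsilon=0$.

A *$(d,r)$-star* is the Gaussian or zero-field Ising tree model with one center, $d$ leaves, and edge correlations $r\in(0,1)$. Two leaves have correlation $r^2$. The normalized leaf sum $Y:=\sum_\ell X_\ell/(1+(d-1)r^2)$ has covariance $1$ with each leaf, and its covariance with the center is

$$\sigma_d(r):=\frac{dr}{1+(d-1)r^2}\in[r,dr].$$

In the Gaussian star, the conditional mean of the center is $rY$, and that of a leaf is $r$ times the center. Hence the Gaussian star lies in $\mathcal G_\gamma$ if $\sigma_d(r)<\rho$. The Ising star lies in $\mathcal I_\gamma$ if $dr<\rho$.

#### A.1.2 Preliminary lemmas

**Lemma A.1.** *For a positive integer $k$, at most $\max(\lfloor p/k\rfloor-1,0)$ accepted edges have size at least $k$.*

*Proof.* We show by induction over the merges that a cluster with $m$ vertices contains at most $\max(\lfloor m/k\rfloor-1,0)$ such edges. Merging with a cluster of fewer than $k$ vertices adds none. Merging clusters with $m,m'\ge k$ vertices gives at most

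$$(\lfloor m/k\rfloor-1)+(\lfloor m'/k\rfloor-1)+1\le\lfloor(m+m')/k\rfloor-1.$$

Summing over the final clusters proves the lemma. □

**Lemma A.2.** *In the coupled model, correlations within a block change by $O(\varepsilon)$. For vertices $a,a'$ in different satellites and a hub vertex $b$,*

$$R_{ab}=\varepsilon W_{ab}+O(\varepsilon^2),\qquad R_{aa'}=\varepsilon^2\,\mathbb E[\Psi_a\Psi_{a'}]+O(\varepsilon^3).$$

*Suppose that each block has a unique maximum weight spanning tree, with nonzero weights, and that $|W_{ab}|$ has a unique maximizer $(i,j)$. Then for small $\varepsilon$ the MWSF is unique and consists of the block trees and the $N$ copies of $ij$.*

*Proof.* Let $\bar\Phi=\sum_\nu\Phi_\nu$. Covariances are analytic in $\varepsilon$ near zero. The $h$-th derivative of $\operatorname{Cov}(X_u,X_v)$ at zero is the joint cumulant of $X_u$, $X_v$ and $h$ copies of $\bar\Phi$.

For $h=1$ this cumulant is $\mathbb E[X_uX_v\bar\Phi]$. By independence and centering, it equals $W_{ab}$ for the pair $ab$ and $0$ for the pair $aa'$. Since $\mathbb E[X_aX_{a'}]=\mathbb E[X_a\bar\Phi]=0$, the second derivative for $aa'$ is

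$$\mathbb E[X_aX_{a'}\bar\Phi^2]=2\,\mathbb E[\Psi_a\Psi_{a'}].$$

Rescaling multiplies each covariance by $1+O(\varepsilon)$. This proves the expansions.

Kruskal's algorithm therefore builds the block trees first. Pairs between satellites have weight $O(\varepsilon^2)$, so it then attaches each satellite to the hub by its heaviest pair. □

#### A.1.3 Main proof

*Proof of part (a).* For $\gamma<1$ there is nothing to prove. Let $\gamma\ge1$, and let $ij$ be an accepted edge of size less than $k$. Let $A$ be the smaller cluster that it joins, with $i\in A$. Kruskal's rule gives $R_{ij}=s(A)>0$, so $ij\in E$ by Lemma 3.2. Lemma A.1 bounds the number of remaining edges. □

*Proof of part (b).* The hub is a $(D,q)$-star with $q=\tau/D$, where $\tau<\rho$ is specified below and $D$ is large. It belongs to the class under consideration. Denote its center by $j$, a generic leaf by $m$, and its normalized leaf sum by $Y'$. As $D\to\infty$,

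$$q\to0,\qquad\sigma':=\sigma_D(q)\to\tau,\qquad\operatorname{Var}Y'=\frac{D}{1+(D-1)q^2}\to\infty.\tag{1}$$

**Case 1: $\gamma<1$.** Take $\tau\in(1,\rho)$. Let the satellite be a single vertex $i$, and let $\Phi=X_iY'$. For large $D$ we have $W_{ij}=\sigma'>1=W_{im}$.

**Case 2: $1\le\gamma<2$.** Put $d=k-1$, so that $d>\Delta(\gamma)$. Choose $\tau\in(\frac12,\rho)$ close enough to $\rho$ that $d>\Delta(1/\tau)$. We claim that there is a $(d,r)$-star in the class for which $\sigma:=\sigma_d(r)$ satisfies $\sigma\le\tau<1$ and

$$(1-r\tau)(1-\sigma)<\tau(1-r).\tag{2}$$

In the Gaussian case, let $r_0=(2\tau-1)/\tau^2\in(0,1)$. Using $1-\tau r_0=(1-\tau)/\tau$ and $1-r_0=(1-\tau)^2/\tau^2$, we get

$$\sigma_d(r_0)>\tau\iff d>(1-\tau)(1+1/r_0)=\Delta(1/\tau).$$

By continuity, some $r\in(0,r_0)$ has $\sigma_d(r)=\tau$. For $\sigma=\tau$, inequality (2) is equivalent to $r<r_0$.

In the Ising case, take $r=\tau/d$. Since

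$$1-\sigma=\frac{(1-r)(1-(d-1)r)}{1+(d-1)r^2},$$

inequality (2) is equivalent to $(1-\tau)(1+r)<dr$. This rearranges to $d>\tau(1-\tau)/(2\tau-1)=\Delta(1/\tau)$, which proves the claim.

Use this star as the satellite, with center $i$, generic leaf $\ell$ and normalized leaf sum $Y$. By (2) we can choose $y$ with

$$0<1-r\tau<y<\frac{\tau(1-r)}{1-\sigma}.$$

Let $\Phi=X_iY'+y\,YX_j$. This joins each of the two centers to the leaves of the other. We have

$$\Psi_i=Y'+y\sigma X_j,\qquad\Psi_\ell=rY'+yX_j.\tag{3}$$

By (1), as $D\to\infty$,

$$(W_{ij},W_{\ell j},W_{im},W_{\ell m})\to(\tau+y\sigma,\ r\tau+y,\ 1,\ r).\tag{4}$$

The choice of $y$ makes these four limits strictly decreasing. So $(i,j)$ is the unique maximizer of $|W|$ for all $D\ge D_0(\gamma)$.

**Conclusion.** In both cases the coupling adds only attractive pairwise interactions, and adds none between $i$ and $j$. Strict dominance persists for small $\varepsilon$, including after rescaling. Thus the coupled model lies in the class and has a connected graph. By Lemma A.2, its unique MWSF has $N$ false edges.

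Given a large $p$, choose $D\in[D_0,D_0+k)$ such that $p=D+1+Nk$ for an integer $N$. Then $N\ge p/k-C_\gamma$. □

### A.2 Proof of Lemma 3.2

Write $B=[p]\setminus A$, $A'=A\setminus\{i\}$, $d=|A'|$ and $s=s(A)$. When $\gamma<2$, the hypothesis $|A|<k$ says that $d\le\Delta(\gamma)$, and this inequality is strict unless $\gamma$ is a breakpoint. Only finitely many values of $d$ then occur, so it suffices to find a suitable $c$ for each of them.

#### A.2.1 Gaussian distributions

The next lemma allows arbitrary signs. Its first assertion is the Schur complement property of [16, Lemma 3.3], for which we include a short proof.

**Lemma A.3.** *Let $K=R^{-1}$ be $\gamma$-SDD with $\gamma\ge1$. Put $L=(R_{AA})^{-1}$, $H=R_{BA}L$ and $\beta=\sum_{a\in A'}|L_{ia}|/L_{ii}$. Then $\beta<\rho$. If $j\in B$ and $K_{ij}=0$, then*

$$L_{ii}\big(|R_{ij}|-\beta s\big)\le\rho_j\max_{b\in B}|H_{bi}|,\qquad\text{where }\rho_j:=\sum_{v\ne j}\frac{|K_{jv}|}{K_{jj}}<\rho.\tag{5}$$

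*In the MTP₂ case, $H\ge0$ and $L_{ia}\le0$ for all $a\in A'$.*

*Proof.* Let $P_{uv}=-K_{uv}/K_{uu}$ for $u\ne v$, and let $P_{uu}=0$. The $(B,A)$ and $(A,A)$ blocks of $KR=I$ give

$$H=P_{BA}+P_{BB}H,\qquad L=K_{AA}+K_{AB}H.\tag{6}$$

The absolute row sums of $P$ are less than one. If the largest absolute row sum $h$ of $H$ exceeded one, the first identity would give $h<h$. Hence $h\le1$.

Put $o=\sum_{v\ne i}|K_{iv}|$ and $e=\sum_{b\in B}|K_{ib}||H_{bi}|$. The second identity yields

$$\gamma\sum_{a\in A'}|L_{ia}|\le\gamma(o-e)<K_{ii}-e\le L_{ii},$$

so $\beta<\rho$.

If $P_{ji}=0$, the first identity in (6) gives $|H_{ji}|\le\rho_j\max_b|H_{bi}|$. On the other hand, $H_{ji}=\sum_{a\in A}R_{ja}L_{ai}$ has absolute value at least $L_{ii}(|R_{ij}|-\beta s)$. This proves (5).

In the MTP₂ case $P\ge0$, so $H=\sum_{t\ge0}P_{BB}^tP_{BA}\ge0$. The second identity in (6) then gives $L_{ia}\le0$. □

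*Proof of Lemma 3.2 for $\mathcal G_\gamma$.* We have $R_{BA}=HR_{AA}$ with $H\ge0$, $R\ge0$ and $R_{ii}=1$. Hence $0\le H_{bi}\le R_{bi}\le s$. With $\alpha:=1/L_{ii}\in(0,1]$, inequality (5) gives

$$R_{ij}<(\beta+\rho\alpha)\,s.\tag{7}$$

If $\gamma\ge2$, take $c=2\rho$. If $d=0$, take $c=\rho$. It remains to treat $1<\gamma<2$ and $1\le d\le\Delta(\gamma)$.

For $a\in A'$, let $x_a=-L_{ia}\ge0$ and $z_a=x_aR_{ia}$. The $(i,i)$ entry of $LR_{AA}=I$ reads $L_{ii}=1+\sum_az_a$. Conditional covariances are nonnegative under MTP₂, so $R_{a'a}\ge R_{a'i}R_{ia}$. The $(i,a)$ entry therefore gives

$$L_{ii}R_{ia}=x_a+\sum_{a'\in A'\setminus\{a\}}x_{a'}R_{a'a}\ge x_a+R_{ia}(L_{ii}-1-z_a).$$

Thus $x_a\le R_{ia}(1+z_a)$, and so $x_a^2\le z_a(1+z_a)$. By Cauchy–Schwarz, $(\sum_ax_a)^2\le(L_{ii}-1)(L_{ii}-1+d)$. Dividing by $L_{ii}^2$, we obtain

$$\beta^2\le(1-\alpha)\big(1+(d-1)\alpha\big).\tag{8}$$

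Let $c$ be the maximum of $\beta+\rho\alpha$ over all $(\alpha,\beta)\in[0,1]\times[0,\rho]$ satisfying (8). By (7), $R_{ij}<cs$.

Suppose that $c\ge1$, and consider a maximizer. Then $\alpha\ge(1-\beta)/\rho\ge\gamma-1>0$ and $\beta\ge1-\rho\alpha>0$. Substituting the latter bound into (8) and dividing by $\alpha$ gives

$$d-2+2\rho\ \ge\ (d-1+\rho^2)\,\alpha\ \ge\ (d-1+\rho^2)(\gamma-1).$$

This rearranges to $d(2-\gamma)\ge(1-\rho)(2-\gamma+\rho)$, that is, $d\ge\Delta(\gamma)$. If $c>1$, the same argument gives $d>\Delta(\gamma)$. Hence $c\le1$, and $c<1$ when $d<\Delta(\gamma)$. □

#### A.2.2 Ising models

*Proof of Lemma 3.2 for $\mathcal I_\gamma$.* We use the high-temperature expansion and delete paths from it, as in [6]. Let $r_{uv}=\tanh J_{uv}$. For $F\subseteq E$, let $\partial F$ be its set of odd-degree vertices. Give $F$ a mass $\mu(F)$ proportional to $\prod_{e\in F}r_e$, normalized so that $\mu(\partial F=\emptyset)=1$. Expanding $\prod_{uv\in E}(1+r_{uv}x_ux_v)$ shows that

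$$R_{uv}=\mu(\partial F=\{u,v\}).$$

For $a\in A'$, define

$$x_a=r_{ia},\qquad y_a=\mu(\partial F=\{a,j\},\ ia\notin F),\qquad y_a'=\mu(\partial F=\{i,j\},\ ia\notin F).$$

Let $w_a$ be the sum of $\prod_{e\in\omega}r_e$ over all simple paths $\omega$ from $i$ to $a$ that have length at least two and interior in $B$.

The matrix $(r_{uv})$ has row sums less than $\rho\le1$, so it is the transition matrix of a killed random walk. Started in $B$, this walk reaches $A$ with probability at most $\rho$. Hence $\sum_aw_a\le\rho\sum_{b\in B}r_{ib}$, and

$$z_a:=x_a+w_a/\rho\quad\text{satisfies}\quad\sum_{a\in A'}z_a\le\rho.\tag{9}$$

Every $F$ with $\partial F=\{i,j\}$ contains a simple path from $i$ to $j$. This path has length at least two, since $ij\notin E$. There are two possibilities.

- *The path avoids $A'$.* Its last edge is $bj$ for some $b\in B$. Deleting that edge leaves a set with boundary $\{i,b\}$. These sets $F$ have total mass at most $\sum_br_{bj}R_{ib}<\rho s$.
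- *The path first meets $A'$ at $a$.* If $ia\in F$, delete $ia$. Otherwise, delete the segment of the path from $i$ to $a$. Either way, the remainder has boundary $\{a,j\}$ and omits $ia$. These sets $F$ have total mass at most $(x_a+w_a)y_a$.

Writing $t=R_{ij}$, we conclude that

$$t<\rho s+\sum_{a\in A'}(x_a+w_a)\,y_a.\tag{10}$$

If $d=0$, take $c=\rho$. If $\gamma\ge2$, then $y_a\le R_{aj}\le s$ and (9) give $c=2\rho$.

Now let $1<\gamma<2$ and $1\le d\le\Delta(\gamma)$. Put $\theta=d\rho/(d+\rho)$. The condition $d\le\Delta(\gamma)$ is equivalent to $\rho+\theta\le1$, and likewise for strict inequality. Since $\theta\ge\rho/(1+\rho)$, it implies

$$\rho\le\frac1{1+\rho}\le\frac1{1+z_a}.$$

Therefore

$$x_a+w_a=x_a+\rho(z_a-x_a)\le x_a+\frac{z_a-x_a}{1+z_a}=\frac{z_a(1+x_a)}{1+z_a}.\tag{11}$$

Splitting according to whether $ia\in F$ gives $R_{aj}=y_a+x_ay_a'$ and $t=y_a'+x_ay_a$. Using $R_{aj}\le s$, $t\le s$ and $x_a\le\rho$, we obtain

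$$y_a=\frac{R_{aj}-x_at}{1-x_a^2}\le\frac1{1+x_a}\cdot\frac{s-\rho t}{1-\rho}.\tag{12}$$

By (9) and concavity, $\sum_az_a/(1+z_a)\le\theta$. Inserting (11) and (12) into (10) gives $t<\rho s+\theta(s-\rho t)/(1-\rho)$. Equivalently, $t<cs$ with

$$c=\frac{\rho(1-\rho)+\theta}{1-\rho+\rho\theta}=1-\frac{(1-\rho)(1-\rho-\theta)}{1-\rho+\rho\theta}.$$

This is at most one, and is less than one when $d<\Delta(\gamma)$. □

### A.3 Proof of Corollary 3.3

Let $\delta=\max_{u\ne v}|S_{uv}-R_{uv}|$. Take $ij\in F_k(S)$, and let $A\ni i$ be the smaller cluster that it joins. Kruskal's rule gives

$$s(A)\le|S_{ij}|+\delta\le R_{ij}+2\delta.$$

If $ij$ were false, Lemma 3.2 would give $(1-c)\kappa\le(1-c)s(A)<2\delta$, contrary to the hypothesis.

Since $\delta<\kappa$, every cut is crossed by a nonzero entry of $S$. The MWSF of $S$ thus has $p-1$ edges, and by Lemma A.1 at most $p/k$ of them are pruned. □

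## B Theoretical analysis in Section 4

### B.1 Proof of Theorem 4.1

The first distribution is the example from Appendix A.1.3. The second has the same blocks and the coupling $\Phi=X_iX_j$. It also lies in the class for small $\varepsilon$, and its graph is a tree. The two graphs share only the $p-1-N$ edges inside the blocks.

Both distributions are invariant under permuting the satellites, and under permuting the leaves within any block. So in each of them, the correlation of a pair depends only on its type.

Suppose first that $\gamma\ge1$. Lemma A.2 and equations (1), (3) and (4) give the following leading coefficients. Primes denote vertices of another satellite, and the error terms refer to $D\to\infty$.

| Types of pairs | Order | First distribution | Second distribution |
|---|---|---|---|
| $i\ell,\ \ell_1\ell_2,\ jm,\ m_1m_2$ | $1$ | $(r,r^2,q,q^2)$ | $(r,r^2,q,q^2)$ |
| $ij,\ \ell j,\ im,\ \ell m$ | $\varepsilon$ | $(\tau+y\sigma,\,r\tau+y,\,1,\,r)+o(1)$ | $(1,r,q,rq)$ |
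| $ii',\ i\ell',\ \ell\ell'$ | $\varepsilon^2$ | $\operatorname{Var}(Y')\,(1,r,r^2)+O(1)$ | $(1,r,r^2)$ |

The type $\ell_1\ell_2$ is absent when $d=1$. After increasing $D_0(\gamma)$ if necessary, each list in the table is positive and strictly decreasing. Hence for small $\varepsilon$ the two correlation matrices have the same ordering, including ties.

For $\gamma<1$, the only types are $jm$, $m_1m_2$, $ij$, $im$ and $ii'$. They occur in this order in both distributions, because $\sigma'>1$ and $1>q$.

An ordinal estimator therefore returns the same set of pairs for both distributions. If this set contains no false edge for either, it has at most $p-1-N$ elements. If it has at least $p-1$ elements, then at least $N$ of them are not common edges, so at least $N/2$ are false for one of the distributions. Since $N\ge p/k-C_\gamma$, both claims follow. □

## C Theoretical analysis in Section 5

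### C.1 Proof of Theorem 5.2

We use two standard properties of MTP₂ distributions [8].

1. The distribution and all its conditional distributions are *associated*: any two nondecreasing square-integrable functions have nonnegative covariance.
2. For every $v$ and every $T\subseteq[p]$, the conditional mean $\mathbb E[X_v\mid X_T]$ is a nondecreasing function of $X_T$.

We first record a one-step bound, in the spirit of the inequalities of Simon [13] and Föllmer [7]. Let $u\notin T$, and let $g$ be a nondecreasing square-integrable function that does not depend on $x_u$. Then

$$\operatorname{Cov}(X_u,g\mid X_T)=\operatorname{Cov}(m_u,g\mid X_T)\le\sum_vQ_{uv}\operatorname{Cov}(X_v,g\mid X_T).\tag{13}$$

Indeed, $\sum_vQ_{uv}x_v-m_u(x)$ is nondecreasing by Definition 5.1, so property 1 applies.

*Proof of the inequality.* Let $s=\max_{v\ne i,j}\min(\Sigma_{iv},\Sigma_{vj})\ge0$, and let $\rho_u<\rho\le1$ be the row sums of $Q$. Define

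$$T=\{v\ne i,j:\ \Sigma_{vj}\le s\}.$$

Every $v\notin T\cup\{i,j\}$ then satisfies $\Sigma_{iv}\le s$. Put $g=\mathbb E[X_j\mid X_T]$ and $h_v=\operatorname{Cov}(X_v,g)$. The law of total covariance gives

$$\Sigma_{ij}=h_i+\mathbb E\operatorname{Cov}(X_i,X_j\mid X_T).\tag{14}$$

For $v\in T$ we have $h_v=\Sigma_{vj}\le s$. For $v\notin T$, property 2 and the unconditional case of (13) give $h_v\le\sum_wQ_{vw}h_w$. A maximum of $h$ exceeding $s$ would be attained at some $v\notin T$, where $h_v\le\rho_vh_v<h_v$. This is impossible. Hence $h\le s$ everywhere, and $h_i\le\rho_is$.

For the second term of (14), apply (13) with $u=j$ and the function $x_i$:

$$\mathbb E\operatorname{Cov}(X_i,X_j\mid X_T)\le\sum_vQ_{jv}\,\mathbb E\operatorname{Cov}(X_i,X_v\mid X_T).$$

The terms with $v\in T$ vanish, and $Q_{ji}=Q_{jj}=0$. For every other $v$, properties 1 and 2 give

$$\mathbb E\operatorname{Cov}(X_i,X_v\mid X_T)=\Sigma_{iv}-\operatorname{Cov}\big(\mathbb E[X_i\mid X_T],\,\mathbb E[X_v\mid X_T]\big)\le\Sigma_{iv}\le s.$$

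Thus $\Sigma_{ij}\le(\rho_i+\rho_j)s$, which proves both the inequality and its strict form. □

*Proof of sharpness.* Fix $\tau\in(0,\rho)$, and take the Ising $(D,\tau/D)$-star as the hub.

To build the satellite, let $(U,X_\ell)$ be a zero-field Ising pair with correlation $\tau$. Let $\xi=U$, except that when $U=-1$ we set $\xi=-M$ with independent probability $M^{-3}$. Let $X_i$ be the standardization of $\xi$. As $M\to\infty$,

$$\mathbb E\xi\to0,\qquad\operatorname{Var}\xi\to1,\qquad\mathbb E[X_iX_\ell]\to\tau.$$

The mass function of $(\xi,X_\ell)$ is a function of $\xi$ times $1+\tau\operatorname{sign}(\xi)x_\ell$. It is therefore positive and MTP₂. The conditional mean $\mathbb E[X_\ell\mid\xi]=\tau\operatorname{sign}(\xi)$ is $\tau$-Lipschitz on $\{-M,-1,1\}$. Also, $\mathbb E[X_i\mid X_\ell]$ is linear with slope $\mathbb E[X_iX_\ell]$. So the satellite $(X_i,X_\ell)$ is $\gamma$-dominant for large $M$.

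Let $\phi$ be the nondecreasing function $-\mathbf 1\{\xi=-M\}$, centered and scaled so that $\mathbb E[X_i\phi]=1$. Then

$$\mathbb E[X_\ell\phi]=\frac{\tau\sqrt{\operatorname{Var}\xi}}{M+\mathbb E\xi}\to0.$$

Use the coupling $\Phi=\phi Y'+X_\ell X_j$. It is a sum of products of two nondecreasing univariate functions, so the coupled model is MTP₂. No factor of its density involves both $i$ and $j$, so $ij\notin E$.

On a finite state space, the optimal coordinatewise Lipschitz constants $Q_{uv}$ are continuous in $\varepsilon$ and vanish on non-edges. Hence the coupled model is $\gamma$-dominant for small $\varepsilon$. As $M,D\to\infty$,

$$(W_{ij},W_{\ell j},W_{im},W_{\ell m})\to(2\tau,1,1,0).\tag{15}$$

Take $N=1$. By Lemma A.2, the ratio $R_{ij}/\max_{v\ne i,j}\min(R_{iv},R_{vj})$ can be made arbitrarily close to $2\tau$. Letting $\tau\uparrow\rho$ completes the proof. □

### C.2 Proof of Theorem 5.4

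*Upper bounds.* Let $\gamma\ge1$, and let $ij$ be false with $s(\{i\})>0$. We use (13) in the MTP₂ class, and the linear regression of $X_j$ with $Q_{jv}=|K_{jv}|/K_{jj}$ for $v\ne j$ in the Gaussian class. Both give

$$|R_{ij}|\le\sum_vQ_{jv}|R_{iv}|<s(\{i\}).$$

So no accepted edge of size one is false. By Lemma A.1, there are at most $p/2$ false edges.

Now let $\gamma\ge\gamma^*$. Let $i\in A$ and $j\notin A$ form a false pair, with $s=s(A)>0$. It suffices to show that $|R_{ij}|<s$.

In the MTP₂ class, each $v\ne i,j$ lies across the cut from $i$ or from $j$. Hence $\min(R_{iv},R_{vj})\le s$, and Theorem 5.2 gives $R_{ij}<s$.

In the Gaussian class, the definition $H=R_{BA}L$ gives $|H_{bi}|\le L_{ii}(1+\beta)s$. By Lemma A.3,

$$|R_{ij}|\le\big(\beta+\rho_j(1+\beta)\big)s<(2\rho+\rho^2)s\le s.$$

*Lower bounds.* Both classes contain $\mathcal G_\gamma$, so Theorem 3.1(b) covers $\gamma<1$.

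For the MTP₂ class with $1\le\gamma<2$, use the example of Appendix C.1 with $\tau\in(\frac12,\rho)$ and $N$ satellites. By (15) and Lemma A.2, it has $N$ false edges on $2N+O_\gamma(1)$ vertices.

For the Gaussian class with $1\le\gamma<1+\sqrt2$, take $\tau\in(\sqrt2-1,\rho)$. Let the satellite $(X_i,X_\ell)$ and the hub $(X_j,X_m)$ be Gaussian pairs with correlation $\tau$, and use the coupling

$$\Phi=X_iX_m+X_\ell X_j-(1+\tau)X_\ell X_m.$$

For small $\varepsilon$, the precision matrix of the coupled model is $\gamma$-SDD and $ij\notin E$. Direct computation gives

$$(W_{ij},W_{\ell j},W_{im},W_{\ell m})=(1-\tau)\,(2\tau+\tau^2,\ 1,\ 1,\ -1).$$

Since $2\tau+\tau^2>1$, Lemma A.2 gives $N$ false edges on $2N+2$ vertices. In either class, adding one independent variable adjusts the parity of $p$. □
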